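# RFNS: A Random-Feature Based Newton Sampler for Logistic Posteriors with Gaussian Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process classification, Bayesian logistic regression and binary random-effects models all lead to a posterior with a Gaussian prior and logistic likelihood terms. Its mode can be computed at a cost that barely depends on conditioning. Known sampling guarantees, in contrast, lose a power of the dimension or of the condition number. We close this gap for arbitrary designs whose linear predictors have bounded prior variance. We expand the logistic loss in Gaussian features, redraw the features at every iteration, and take a noisy Newton step. The result is a Gibbs sampler, and a spectral bound on its random Hessian gives linear convergence in relative entropy. Together with a centering procedure, it reduces sampling from a model with $n$ terms to $n^{o(1)}$ linear systems and separable convex programs, with no warm start. This gives time $O(N^{2.38})$ for Gaussian process classification on $N$ points, and almost linear time for Bradley–Terry and two-factor crossed-effects models on every graph.

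## I. Introduction

Bayesian inference in many models requires drawing from a density

$$\pi(w)\propto e^{-F(w)},\qquad F(w)=\sum_{i=1}^n \ell_i(a_i^\top w),\qquad w\in\mathbb R^p, \tag{1}$$

where the $\ell_i$ are convex and the $a_i$ are the rows of a matrix $A\in\mathbb R^{n\times p}$. If every $\ell_i$ is quadratic, one Newton step with a randomly perturbed gradient returns an exact draw. For other losses one runs a Markov chain, and the proven number of iterations grows polynomially with $p$ or with the condition number $\chi$ of $F$.

### A. Logistic Models with Gaussian Priors

We consider two kinds of terms. *Prior terms*, indexed by a set $\mathcal P$, have $\ell_i(u)=u^2/2$. All others are *logistic terms*, $\ell_i(u)=\log(1+e^{u+o_i})$, with offsets $o_i$ and with labels absorbed in the sign of $a_i$. The prior precision is $Q=\sum_{i\in\mathcal P}a_ia_i^\top$. Let $B\ge1$ bound the prior variances $a_i^\top Q^{-1}a_i$. Three families are of particular interest.

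- **(a) Gaussian process classification.** Factor the positive definite gram matrix of $N$ points as $K=ZZ^\top$ and write the latent values as $Zw$, with $Q=I$. Then $B$ bounds $k(x,x)$. The mode is the kernel logistic regression estimate.
- **(b) Bayesian logistic regression.** There are $N$ observations, $p$ covariates and $Q=I$. Here $B$ bounds the squared norms of the covariate vectors.
- **(c) Graph models.** Every row is $t(e_j-e_k)$ or $te_j$, with $n^{-O(1)}\le|t|\le n^{O(1)}$. This includes the Bradley–Terry and Rasch models. It also includes crossed random effects with predictor $\alpha+u_j+v_k$, written in the variables $\alpha$, $\alpha+u_j$ and $-v_k$.

Even for $B=1$, the condition number can be of order $N$ in (a) and (b), and of the order of the maximum degree in (c). The mode is nevertheless computable in matrix multiplication time in (a) and in almost linear time in (c). To our knowledge, the corresponding question for sampling is open.

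**Problem 1.** *For an arbitrary design with bounded $B$, can one sample from (1) at the cost of optimization, up to a factor $n^{o(1)}$?*

### B. Our Contributions

We show that the answer is yes. Our sampler resembles the RFN method of Chang and Shahrampour [1] for kernel risk minimization. It writes the kernel as an integral of features [2], draws fresh features independently of the iterate, and derives a global linear rate for Newton's method from matrix concentration. Our features represent the *loss* instead of the kernel.

- We construct a Random-Feature based Newton Sampler (RFNS). It solves one linear system per iteration and needs neither a step size nor a Metropolis correction (Section II).
- We bound its random Hessian (Lemma 2) and deduce linear convergence in relative entropy (Theorem 3).
- RFNS needs a center near the posterior mean. We find one from coordinatewise estimates alone (Lemma 6). In total, $\exp(O(B+\sqrt{B\log(n/\epsilon)}))$ subproblems give total variation error $\epsilon$ (Theorem 7).
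- We derive running times for all three families (Corollary 8).

Longer proofs are in the Appendix.

### C. Related Literature

**– Gradient-based samplers:** High-accuracy sampling of a strongly log-concave density is possible with $\tilde O(\chi\sqrt p)$ gradients [4], [5]. For sums of the form (1), higher-order schemes lower the power of $p$ [6]. The result closest to ours is that of Lee, Song and Vempala [7], who sample logistic posteriors in nearly linear time. They assume an incoherent design, which forces good conditioning. Dikin walks avoid the condition number but take polynomially many steps in $p$ [8].

**– Gibbs samplers:** Classical data augmentation [9], [10] also alternates latent variables with Gaussian draws, but it mixes slowly on imbalanced data [11]. Entropy methods give bounds of $\tilde O(\chi)$ sweeps for probit augmentation [12] and for coordinate Gibbs sampling [13]. Linear-cost sampling for crossed effects is pursued in [14]–[16], where the convergence theory concerns Gaussian responses and structured designs. Near-linear Gaussian process algorithms such as [17] likewise address Gaussian targets.

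**– Borrowed ideas:** Poisson auxiliary variables are used to cancel intractable exponents in [18], [19]. Gaussian sampling by perturbed least squares appears in [20], and Hessian sub-sampling in [3]. Our entropy argument rests on a step from the analysis of the proximal sampler [21]. Stability of the Hessian on sup-norm boxes comes from [22], [23]. The centering procedure adapts relatively smooth mirror descent [24] and dry friction [25]. The reduction of separable programs to linear programs is in the spirit of [26].

Two ingredients are new. One is a Poisson augmentation whose conditional law is Gaussian, with precision comparable to the true Hessian. The other is a centering method that tolerates sup-norm errors.

## II. Random-Feature Based Newton Sampler

### A. Notation

We write $\|v\|_M^2=v^\top Mv$ and $|v|_A=\|Av\|_\infty$. The Bregman divergence of $f$ is $D_f(z,c)=f(z)-f(c)-\nabla f(c)^\top(z-c)$. Time is counted in real arithmetic operations, including $\exp$, $\log$ and standard random draws.

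For a target error $\epsilon\in(0,1/2)$ and a large constant $C_0$, set

$$L=\lceil C_0(B+\log(n/\epsilon))\rceil,\quad \delta=e^{-L},\quad R=3\sqrt{BL},$$

$$s^2=\frac1{16L},\quad \kappa=4e^{2R},\quad \tau=\frac{16R^2\kappa}{s^2}.$$

A quantity is *moderate* if it is at most $(n\kappa/\epsilon)^{O(1)}$, with exponent independent of $C_0$. Such a quantity is $e^{O(L/\sqrt{C_0})}$. We fix $C_0$ so that each of the finitely many moderate bounds below is at most $\delta^{-1/10}$.

For a *center* $c\in\mathbb R^p$, define

$$d_i=\ell_i''(a_i^\top c)+\frac1{nB},\qquad H(c)=A^\top\mathrm{diag}(d)A.$$

For a *tilt* $\theta\in\mathbb R^p$, let $\pi_\theta\propto e^{\theta^\top w-F(w)}$ have mean $\mu(\theta)$. The posterior mean is $\mu^*=\mu(0)$.

### B. Random Features for the Logistic Loss

Let $\phi(u,\omega)$ be the density of $\mathcal N(u,s^2)$ at $\omega$, and put $\mathcal Gb(u)=\int\phi(u,\omega)b(\omega)\,d\omega$. We approximate each logistic term by a quadratic minus $\mathcal Gb_i$, for a bounded $b_i\ge0$. First we undo the smoothing:

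$$g_i=\sum_{k=0}^L\frac{(-s^2/2)^k}{k!}\,\ell_i^{(2k)}. \tag{2}$$

Let $I_i=[a_i^\top c-2R,\ a_i^\top c+2R]$ and $m_i=4R^2\min(\kappa d_i,1)$. Let $h_i$ be the unique quadratic such that $h_i-g_i$ equals $m_i/2$ at both ends of $I_i$ and has the same slope at both ends. Let $b_i$ be the periodic extension of $h_i-g_i$ from $I_i$. The *surrogate loss* is

$$\tilde\ell_i=\mathcal G(h_i-b_i)=h_i-\mathcal Gb_i+\text{const}. \tag{3}$$

For prior terms, take $\tilde\ell_i=h_i=\ell_i$ and $b_i=m_i=0$. Put $\tilde F_c(w)=\sum_i\tilde\ell_i(a_i^\top w)$ and $\tilde\pi_{c,\theta}\propto e^{\theta^\top w-\tilde F_c(w)}$.

### C. Algorithm: Random-Feature Based Newton Sampler (RFNS)

Given lists of features $\Omega=(\Omega_1,\dots,\Omega_n)$, define the quadratic

$$V_\Omega(w)=\sum_{i=1}^n\Big[h_i(a_i^\top w)+\sum_{\omega\in\Omega_i}\frac{(a_i^\top w-\omega)^2}{2s^2}\Big]-\theta^\top w .$$

Its Hessian is $\widehat H=A^\top\widehat DA$, where $\widehat D$ is diagonal with entries $h_i''+|\Omega_i|/s^2$. The noisy Newton step

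$$w^+=w-\widehat H^{-1}\big(\nabla V_\Omega(w)+A^\top\widehat D^{1/2}\xi\big),\qquad \xi\sim\mathcal N(0,I_n), \tag{4}$$

has density proportional to $e^{-V_\Omega}$, whatever $w$ is.

> **Algorithm 1: RFNS$(c,\theta)$**
> 1. Obtain $w_0$ from (4) with empty lists. Set $t_0=\lceil12\kappa\tau L\rceil$.
> 2. For $t=0,\dots,t_0-1$:
>    - For each $i$, draw $N_i\sim\mathrm{Poisson}(m_i)$ and $N_i$ independent candidates $\omega\sim\mathcal N(a_i^\top w_t,s^2)$.
>    - Form a new list $\Omega_i$ by keeping each candidate with probability $b_i(\omega)/m_i$.
>    - Obtain $w_{t+1}$ from (4).
> 3. Return $w_{t_0}$.

Apart from the linear system, an iteration costs $O(\mathrm{nnz}(A))+nL^{O(1)}$ in expectation.

### D. Finding a Center

The surrogate is accurate only near $c$, so we need $|c-\mu^*|_A$ to be small. We have no such bound for the mode. Instead we minimize $\Gamma$, the convex conjugate of $\theta\mapsto\log\int e^{\theta^\top w-F(w)}dw$. Its minimizer is $\mu^*$, and $\nabla\Gamma(\mu(\theta))=\theta$. We will see that $\Gamma$ has nearly the curvature of $F$, so mirror descent with mirror map $F$ is fast.

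The difficulty is noise. A few samples determine a mean in the norm $|\cdot|_A$, but the error in the Hessian norm grows like $\sqrt p$. Both loops below therefore carry a sup-norm tolerance that widens slightly at every step. Set

$$\beta=12\kappa,\quad T=\lceil4\beta^2L\rceil,\quad J=\lceil16\kappa^2L\rceil,\quad \eta=\frac1{(4J+5)T},\quad \rho_t=\frac tT .$$

> **Algorithm 2: Sampling from a cold start**
> 1. Set $c_0=0$. For $t=0,\dots,T-1$, perform steps 2 and 3.
> 2. Set $\lambda_0=0\in\mathbb R^n$ and $\rho'=\rho_t+(2J+2)\eta$. For $j=0,\dots,J-1$, let $\hat\mu$ be the average of $\lceil16BL/\eta^2\rceil$ independent runs of RFNS$(c_t,A^\top\lambda_j)$. Set $\lambda_{j+1}=\lambda_j+\Delta$, where $\Delta$ minimizes, within $\delta$,
> $$M(\Delta)=\Delta^\top A(\hat\mu-c_t)+\tfrac\kappa2\|A^\top\Delta\|^2_{H(c_t)^{-1}}+\rho'\|\lambda_j+\Delta\|_1+(2j+1)\eta\|\Delta\|_1. \tag{5}$$
> 3. Set $\theta=A^\top\lambda_J$. Find $c_{t+1}$ with $|c_{t+1}-c^\circ|_A\le\eta$, where
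> $$c^\circ=\arg\min_w\ F(w)-(\nabla F(c_t)-\theta/\beta)^\top w. \tag{6}$$
> 4. Return RFNS$(c_T,0)$.

Problem (6) is the original mode-finding problem with an added linear term.

### E. Comparison of Time Complexity

Table I lists worst-case costs for constant $B$ and $\epsilon=n^{-O(1)}$. The powers of $\chi$ and $p$ in its first row can be lowered under other assumptions or error criteria. However, even a sampler using only $\sqrt\chi$ gradients would cost $N^{2.5}$, $N^{1.5}p$ and $n\sqrt{\deg}$ in the three columns.

**Table I.** Time for one sample, omitting factors $n^{o(1)}$. Here $\deg$ is the maximum degree.

| Method | Family (a) | Family (b) | Family (c) |
|---|---|---|---|
| Gradient-based [4], [5] | $N^{3.5}$ | $N^2p^{1.5}$ | $n\sqrt p\cdot\deg$ |
| Coordinate Gibbs [13] | $N^3$ | $N^2p$ | $n\cdot\deg$ |
| Algorithm 2 | $N^{2.38}$ | $Np+p^{2.5}$ | $n$ |

## III. Theoretical Results

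We first show that RFNS converges quickly to the surrogate. We then compare the surrogate with the posterior and analyze the centering procedure.

### A. Norm Bound for the Random Hessian

The following assumption is in force from here on.

**Assumption 1** (Bounded Prior Variance). *We have $n\ge2$, $Q\succ0$, $|o_i|\le n$, and $a_i^\top Q^{-1}a_i\le B$ for all $i$.*

It implies $A^\top A\preceq nBQ$. Since $\ell_i''\le1$ and $|\ell_i'''|\le\ell_i''$, we obtain

$$Q\preceq\nabla^2F(c)\preceq H(c)\preceq2\nabla^2F(c)\preceq2nBQ, \tag{7}$$

$$\nabla^2F(c+v)\preceq e^{|v|_A}\nabla^2F(c),\qquad B^{-1/2}|v|_A\le\|v\|_Q\le\sqrt n\,|v|_A. \tag{8}$$

**Lemma 1** (Surrogate). *For every center $c$, we have $0\le b_i\le m_i$ and $0<\tilde\ell_i''\le1$. Everywhere, $\nabla^2\tilde F_c\succeq Q$ and $H(c)/\kappa\preceq\nabla^2\tilde F_c\preceq\kappa H(c)$. Moreover, $|\tilde\ell_i(u)-\ell_i(u)|\le\delta/n$ whenever $|u-a_i^\top c|\le R$.*

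**Lemma 2** (Spectral Bound). *With probability at least $1/2$,*

$$s^{-2}\sum_iN_ia_ia_i^\top\preceq\tau H(c).$$

This is the counterpart of the spectrum preserving inequality in [1]. The event involves only the counts $N_i$, which are independent of the iterate.

### B. Global Linear Convergence

**Theorem 3** (Entropy Contraction). *For all $c$ and $\theta$, an iteration of RFNS preserves $\tilde\pi=\tilde\pi_{c,\theta}$. The law $\nu_t$ of $w_t$ satisfies*

$$\mathrm{KL}(\nu_t\|\tilde\pi)\le4nR^2\Big(1-\frac1{4\kappa\tau}\Big)^t .$$

*In particular, the output is within $\delta$ of $\tilde\pi$ in total variation.*

The design affects the rate only through $B$ and $\log n$.

### C. From the Surrogate to the Posterior

**Lemma 4** (Transfer). *Suppose that at least one of $\pi_\theta$ and $\tilde\pi_{c,\theta}$ has its mean within $3\sqrt B$ of $c$ in $|\cdot|_A$. Then the two laws are within $7\delta$ in total variation. If $\|u\|_{Q^{-1}}=1$, the means of $u^\top w$ under the two laws differ by at most $14\delta^{1/4}$, and so do its standard deviations.*

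**Corollary 5** (Curvature of $\Gamma$). *For every $\mu\in\mathbb R^p$, we have $H(\mu)/(2\kappa)\preceq\nabla^2\Gamma(\mu)\preceq2\kappa H(\mu)$.*

*Proof.* By (7) and Fact B(iii) of the Appendix, the covariance of $\pi_\theta$ is bounded above and below uniformly in $\theta$. Hence $\theta\mapsto\mu(\theta)$ is a diffeomorphism of $\mathbb R^p$, and $\nabla^2\Gamma(\mu(\theta))$ is the inverse covariance.

Take $c=\mu(\theta)$. By Lemma 1 and Fact B(iii), the covariance of $\tilde\pi_{c,\theta}$ lies between $H(c)^{-1}/\kappa$ and $\kappa H(c)^{-1}$. For $\|u\|_{Q^{-1}}=1$, the standard deviation of $u^\top w$ under this law is at least $(2\kappa nB)^{-1/2}\ge56\delta^{1/4}$. By Lemma 4, its variance under $\pi_\theta$ is the same within a factor $2$. ∎

### D. Sampling from a Cold Start

Call an estimate $\hat\mu$ in Algorithm 2 *accurate* if it is within $\eta$, in $|\cdot|_A$, of the mean of the surrogate being sampled.

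**Lemma 6** (Inner Loop). *Suppose that $\|c_t\|_Q\le4n^2B$ and that all estimates in round $t$ are accurate. Then every $\|\lambda_j\|_1$ is moderate, and $\theta=A^\top\lambda_J$ satisfies*

$$|\mu(\theta)-c_t|_A\le\rho_{t+1}-\eta,\qquad \theta^\top(c_t-\mu(\theta))\ge\rho_t\|\lambda_J\|_1-\eta. \tag{9}$$

Thus $\theta$ is the exact gradient of $\Gamma$ at an unobserved point near $c_t$. The second inequality ensures that the discrepancy between the two points does not harm mirror descent.

**Theorem 7** (Sampling Reduces to Optimization). *Under Assumption 1, the output of Algorithm 2 is within $\epsilon$ of $\pi$ in total variation. The total number of Newton steps (4) and programs (5) and (6) is*

$$\exp\Big(O\big(B+\sqrt{B\log(n/\epsilon)}\big)\Big).$$

**Corollary 8** (Running Times). *Let $B=o(\log n)$ and $\epsilon\ge n^{-O(1)}$. One can compute a vector that admits a coupling with an exact draw from $\pi$ under which the two are within $\epsilon$ in $\|\cdot\|_Q$ with probability at least $1-\epsilon$. The expected time is*

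- *$O(N^{2.38})$ for family (a), given the gram matrix;*
- *$(Np+p^{2.5})\,n^{o(1)}$ for family (b);*
- *$n^{1+o(1)}$ for family (c).*

## IV. Conclusion

Redrawing random features of the loss turns Newton's method into a Gibbs sampler whose rate follows from matrix concentration. With the centering procedure, sampling a logistic posterior costs a subpolynomial number of optimization calls, for every design with $B=o(\log n)$.

The result is asymptotic. The overhead has large constants, and we report no experiments. Its dependence on $1/\epsilon$ is subpolynomial but not polylogarithmic. We do not cover very diffuse priors, the probit loss, whose curvature varies too quickly, or the Poisson loss, whose curvature is unbounded.

## V. Appendix

We use the following known results.

**Fact A** [27, Theorem 3.6.1]. For independent random symmetric matrices $Y_i$ and $t>0$,

$$\mathbb E\lambda_{\max}\Big(\sum_iY_i\Big)\le t^{-1}\log\mathrm{Tr}\exp\Big(\sum_i\log\mathbb Ee^{tY_i}\Big).$$

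**Fact B** (see [28]). Let $\nu\propto e^{-V}$ with $\nabla^2V\succeq Q$.

- (i) The centered variable $u^\top w$ is sub-Gaussian with variance proxy $\|u\|^2_{Q^{-1}}$.
- (ii) If $\nu(E)=a$, the unit $\|\cdot\|_Q$-neighborhood of $E$ has mass at least $\Phi(\Phi^{-1}(a)+1)\ge a+\frac23\min(a,1-a)$, where $\Phi$ is the normal distribution function.
- (iii) If $0\prec H_1\preceq\nabla^2V\preceq H_2$, then $H_2^{-1}\preceq\mathrm{Cov}(\nu)\preceq H_1^{-1}$ (Cramér–Rao and Brascamp–Lieb).
- (iv) Every law $\nu'$ satisfies $W_2^2(\nu',\nu)\le2\,\mathrm{KL}(\nu'\|\nu)$ in the norm $\|\cdot\|_Q$.

**Fact C** [21, forward step in the proof of Theorem 3]. If $\nu$ is $\alpha$-strongly log-concave, convolving both $\nu'$ and $\nu$ with $\mathcal N(0,tI)$ divides $\mathrm{KL}(\nu'\|\nu)$ by at least $1+\alpha t$.

**Fact D.** Consider a feasible linear program with $q$ box-constrained variables and $p$ independent equations. Suppose that its data and the reciprocals of its box widths are at most $W$ in absolute value.

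- (i) It can be solved with objective and constraint error $1/W$ in expected time $q^{\bar\omega+o(1)}\log^{O(1)}W$, for a constant $\bar\omega<2.38$ [29].
- (ii) It can be solved to that accuracy in time $(qp+p^{2.5})\log^{O(1)}(qW)$, with high probability [30].
- (iii) If it is a minimum-cost flow problem with integer data, it can be solved exactly in time $q^{1+o(1)}\log^2W$, with high probability [31].

### A. Proof of Lemma 1

Fix a logistic term and drop its index. Up to translation, $\ell''(z)=1/(4\cosh^2(z/2))$. We have $|\cosh((x+iy)/2)|^2=\cosh^2(x/2)-\sin^2(y/2)$. It follows that $|\ell''(z)|\le4\ell''(u)$ for real $u$ and complex $z$ with $|z-u|\le1$. Cauchy's estimate gives $|\ell^{(k+2)}|\le4\,k!\,\ell''$. Hence, for $1\le k\le L$,

$$\frac{(s^2/2)^k}{k!}|\ell^{(2k+2)}|\le4(ks^2)^k\ell''\le4\cdot16^{-k}\ell''. \tag{10}$$

Summing over $k$ gives $\ell''/2\le g''\le3\ell''/2\le1$.

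On $I$, the function $\ell''$ is within a factor $e^{2R}$ of its value at the midpoint. The function $h-b$ is $C^1$, and its second derivative is the periodic extension of $g''|_I$. Smoothing preserves bounds on the second derivative. With (7), this proves all the curvature claims.

The constant $h''$ is the average of $g''$ over $I$, so $|b''|\le\min(\kappa d,1)$. Every point is within $2R$ of a minimizer of $b$, where $b'=0$. The oscillation of $b$ is therefore at most $m/2$. As $b$ takes the value $m/2$, we get $0\le b\le m$.

For the error, let $g_t$ and $\mathcal G_t$ denote $g$ and $\mathcal G$ with $t$ in place of $s^2$. The heat equation gives a telescoping sum:

$$\frac d{dt}\mathcal G_tg_t=\frac{(-t/2)^L}{2\,L!}\,\mathcal G_t\ell^{(2L+2)}.$$

Integrating over $[0,s^2]$ and using (10), we find $|\mathcal Gg-\ell|\le16^{-L}$.

The function $h-b-g$ is $C^1$, vanishes on $I$, and has second derivative bounded by $1$. At points within $R$ of the midpoint, therefore,

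$$|\tilde\ell-\mathcal Gg|\le\tfrac12\mathbb E(s|\xi|-R)_+^2\le e^{-R^2/(2s^2)}\le\delta^2,$$

where $\xi$ is standard normal. The total error is at most $2\delta^2\le\delta/n$. ∎

### B. Proof of Lemma 2

Write $H=H(c)$ and $X_i=H^{-1/2}a_ia_i^\top H^{-1/2}$. Then $0\preceq X_i\preceq BI$ and $\sum_im_iX_i\preceq4R^2\kappa I$. The Poisson moment generating function gives

$$\log\mathbb Ee^{N_iX_i/B}=m_i(e^{X_i/B}-I)\preceq(e-1)m_iX_i/B.$$

By Fact A with $t=1/B$, and since $p\le n$,

$$\mathbb E\lambda_{\max}\Big(\sum_iN_iX_i\Big)\le B\log n+4(e-1)R^2\kappa\le8R^2\kappa.$$

Markov's inequality finishes the proof. ∎

### C. Proof of Theorem 3

*Invariance.* Given $w$, the list $\Omega_i$ is a Poisson process with intensity $b_i(\omega)\phi(a_i^\top w,\omega)$. Its total mass is $\mathcal Gb_i(a_i^\top w)$. The likelihood of all the lists is thus

$$\prod_ie^{-\mathcal Gb_i(a_i^\top w)}\prod_{\omega\in\Omega_i}b_i(\omega)\phi(a_i^\top w,\omega).$$

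On multiplying by $\tilde\pi(w)$, the terms $\mathcal Gb_i$ cancel by (3). As a function of $w$, the product is proportional to $e^{-V_\Omega(w)}$. So (4) draws from the conditional law of $w$ given $\Omega$, and $\tilde\pi$ is invariant.

*Contraction.* Condition on the counts, which have the same law whether $w\sim\nu_t$ or $w\sim\tilde\pi$. Let $\bar A$ contain $N_i$ copies of row $a_i$. The candidates form the vector $\bar Aw+s\xi$, with $\xi$ standard Gaussian.

On the event of Lemma 2, the matrix $\Sigma=s^2I-\bar A(\tau H)^{-1}\bar A^\top$ is positive semi-definite. The candidates can then be generated in two stages. First form $w'=w+\mathcal N(0,(\tau H)^{-1})$, and then output $\bar Aw'+\mathcal N(0,\Sigma)$.

In the coordinates $H^{1/2}w$, the law $\tilde\pi$ is $(1/\kappa)$-strongly log-concave. By Fact C, the first stage divides the relative entropy by at least $1+1/(\kappa\tau)$. By data processing, the second stage does not increase it. Off the event, data processing shows that passing to the candidates does not increase it either.

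We average over the counts using the chain rule. Given the candidates, the law of $w_{t+1}$ does not depend on $w_t$, so data processing applies once more:

$$\mathrm{KL}(\nu_{t+1}\|\tilde\pi)\le\Big(1-\frac1{2(1+\kappa\tau)}\Big)\mathrm{KL}(\nu_t\|\tilde\pi).$$

*Initialization.* We have $\tilde\pi\propto\nu_0\exp(\sum_i\mathcal Gb_i(a_i^\top w))$ and $0\le\mathcal Gb_i\le m_i$. Hence $\mathrm{KL}(\nu_0\|\tilde\pi)\le\sum_im_i\le4nR^2$. After $t_0$ steps the divergence is at most $4nR^2\delta^3\le\delta^2$, and Pinsker's inequality applies. ∎

### D. Proof of Lemma 4

Let $\nu$ be the law whose mean is near $c$, and let $\nu'$ be the other. Put

$$E=\{|w-c|_A\le R-\sqrt B\},\qquad E'=\{|w-c|_A\le R\}.$$

Since $R-4\sqrt B\ge2\sqrt{BL}$, Fact B(i) gives $\nu(E)\ge1-2ne^{-2L}\ge1-\delta$.

By Lemma 1, the ratio of the two densities on $E'$ is constant up to a factor $e^{\pm\delta}$. With $a=\nu'(E)>0$, this gives $\nu'(E'\setminus E)\le2\delta a$. By (8), $E'$ contains the unit neighborhood of $E$. Fact B(ii) then yields $\frac23\min(a,1-a)\le2\delta a$, so $a\ge1-3\delta$. The total variation distance is at most $\delta+3\delta+(e^{2\delta}-1)\le7\delta$.

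Let $X$ and $X'$ be the values of $u^\top w$ under the two laws, coupled so that $\Pr(X\ne X')\le7\delta$. Each is within $2$ of its mean with probability at least $3/4$, so the means differ by at most $4$. Each has fourth central moment at most $16$. Therefore $\|X-X'\|_{L^4}\le8$, and Hölder's inequality gives

$$\|X-X'\|_{L^2}\le8(7\delta)^{1/4}\le14\delta^{1/4}.$$

Both remaining claims follow. ∎

### E. Proof of Lemma 6

Write $c=c_t$ and $G=AH(c)^{-1}A^\top$, so that $\|\Delta\|_G\le\sqrt B\|\Delta\|_1$. Define

$$S(\lambda)=\log\int e^{\lambda^\top A(w-c)-\tilde F_c(w)}dw,\qquad \Psi(\lambda)=S(\lambda)+\rho'\|\lambda\|_1 .$$

Then $\nabla S(\lambda)=A(\tilde\mu-c)$, where $\tilde\mu$ is the surrogate mean at tilt $A^\top\lambda$. By Fact B(iii), $G/\kappa\preceq\nabla^2S\preceq\kappa G$. We track

$$P_j=\sup_{v}\big[\Psi(\lambda_j)-\Psi(\lambda_j+v)-2j\eta\|v\|_1\big]\ge0 .$$

*Initial value.* Let $\tilde\mu_0$ be the surrogate mean at tilt $0$. Since $\mathbb E\nabla\tilde F_c=0$ and each $\tilde\ell_i'$ is $1$-Lipschitz, $\|\nabla\tilde F_c(\tilde\mu_0)\|_{Q^{-1}}\le nB$. Convexity and Lemma 1 give $|\tilde\ell_i'(a_i^\top c)|\le2$ for logistic terms. Strong convexity now yields $\|\tilde\mu_0-c\|_Q\le\|c\|_Q+3nB$. Hence

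$$P_0\le S(0)-\inf S\le\tfrac\kappa2\|\tilde\mu_0-c\|^2_{H(c)}$$

is moderate.

*First bound.* Smoothness of $S$ and accuracy of $\hat\mu$ give, for every $\Delta$,

$$\Psi(\lambda_j+\Delta)-\Psi(\lambda_j)+2j\eta\|\Delta\|_1\le M(\Delta)-M(0). \tag{11}$$

From now on let $\Delta$ be the computed step, and put $\gamma=M(0)-M(\Delta)\ge-\delta$. Using $\Delta+v$ in the supremum that defines $P_j$, together with (11) and the triangle inequality, we get

$$P_{j+1}\le P_j-\gamma. \tag{12}$$

Inequality (11) also gives $\Psi(\lambda_j)\le\Psi(0)+J\delta$. Thus $\|\lambda_j\|_1\le(S(0)-\inf S+1)/\eta$ is moderate.

*Second bound.* We have $M(\Delta)-\delta\le M(\Delta/2)\le M(\Delta)+\gamma/2-\kappa\|\Delta\|_G^2/8$. Hence $\kappa\|\Delta\|_G^2\le4\gamma+8\delta$.

For any $v$ and $r=1/(2\kappa^2)$, convexity of the $\ell_1$ terms and $M(\Delta+rv)\ge M(\Delta)-\delta$ give

$$-\frac\delta r\le v^\top\big(A(\hat\mu-c)+\kappa G\Delta\big)+\frac{\|v\|_G^2}{4\kappa}+\rho'\big(\|\lambda_{j+1}+v\|_1-\|\lambda_{j+1}\|_1\big)+(2j+1)\eta\|v\|_1.$$

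Since $0\preceq\kappa G-\nabla^2S\preceq\kappa G$, the first term on the right is at most

$$v^\top\nabla S(\lambda_{j+1})+\eta\|v\|_1+\kappa\|\Delta\|_G\|v\|_G .$$

Also, $v^\top\nabla S(\lambda_{j+1})\le S(\lambda_{j+1}+v)-S(\lambda_{j+1})-\|v\|_G^2/(2\kappa)$. Substituting and maximizing over $\|v\|_G$, we obtain

$$P_{j+1}\le2\kappa^2\delta+\kappa^3\|\Delta\|_G^2\le\kappa^2(4\gamma+10\delta). \tag{13}$$

Eliminating $\gamma$ between (12) and (13) gives $(1+\frac1{4\kappa^2})P_{j+1}\le P_j+\frac52\delta$. Consequently,

$$P_J\le\delta^2P_0+10\kappa^2\delta\le\frac{\eta^2}{2\kappa B}.$$

*Conclusion.* Write $\lambda=\lambda_J$. In the supremum that defines $P_J$, take $v$ to be a multiple of a coordinate vector and optimize its length. This gives

$$|\tilde\mu-c|_A=\|\nabla S(\lambda)\|_\infty\le\rho'+2J\eta+\sqrt{2\kappa BP_J}\le\rho_{t+1}-2\eta .$$

Next, if $\lambda\ne0$, take $v=-r\lambda$ with $r=\min(1,\eta/(\kappa B\|\lambda\|_1))$. This gives

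$$\lambda^\top\nabla S(\lambda)+(\rho'-2J\eta)\|\lambda\|_1\le\tfrac12\kappa Br\|\lambda\|_1^2+\frac{P_J}r\le\eta\|\lambda\|_1+\eta .$$

Thus $\theta^\top(c-\tilde\mu)\ge(\rho_t+\eta)\|\lambda\|_1-\eta$, which also holds for $\lambda=0$.

Since $|\tilde\mu-c|_A\le1$, Lemma 4 gives $|\tilde\mu-\mu(\theta)|_A\le14\sqrt B\delta^{1/4}\le\eta$. Both parts of (9) follow. ∎

### F. Proof of Theorem 7

The number of subproblems is $\kappa^{O(1)}$, which has the stated order. By Fact B(i), an average of the prescribed number of exact surrogate draws is within $\eta/2$ of its mean in $|\cdot|_A$, except with probability $\delta$. By Theorem 3 and a union bound, all estimates are accurate except with probability $\epsilon/2$. We work on this event.

Define

$$U_t=\min\{D_F(z,c_t):|z-\mu^*|_A\le\rho_t\}.$$

From $\mathbb E_\pi\nabla F=0$ we get $\|\mu^*\|_Q\le n\sqrt B$, and hence $U_0\le n^3B^2/2$. Suppose inductively that $U_t\le e(U_0+1)$. Then (7) and (8) give $\|c_t\|_Q\le4n^2B$, so Lemma 6 applies.

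Write $c=c_t$, $\mu=\mu(\theta)$ and $\mathcal E=D_\Gamma(\mu^*,\mu)$. Since $|\mu-c|_A\le1$, Corollary 5, (7) and (8) imply, for every $v$,

$$\beta^{-1}D_F(c+v,c)\le D_\Gamma(\mu+v,\mu)\le\beta D_F(c+v,c). \tag{14}$$

Take $v=c^\circ-c$ and recall that $\theta=\nabla\Gamma(\mu)$. Then

$$\theta^\top v+\beta D_F(c^\circ,c)\ge\Gamma(\mu+v)-\Gamma(\mu)\ge\Gamma(\mu^*)-\Gamma(\mu)=\theta^\top(\mu^*-\mu)+\mathcal E .$$

Since $\nabla F(c^\circ)=\nabla F(c)-\theta/\beta$, the three-point identity gives, for every $z$,

$$\begin{aligned}\beta\big[D_F(z,c^\circ)-D_F(z,c)\big]&=\theta^\top(z-c^\circ)-\beta D_F(c^\circ,c)\\&\le\theta^\top\big((z-\mu^*)-(c-\mu)\big)-\mathcal E.\end{aligned} \tag{15}$$

Let $U^\circ$ be the minimum of $D_F(z,c^\circ)$ over $|z-\mu^*|_A\le\rho_{t+1}-\eta$. We apply (15) at two points.

- At the minimizer defining $U_t$, the right side of (15) is at most $\eta-\mathcal E$, by (9). Hence $U^\circ\le U_t+(\eta-\mathcal E)/\beta$.
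- The point $z=\mu^*+c-\mu$ is admissible by (9), and there the right side equals $-\mathcal E\le0$. By (14), $U^\circ\le D_F(z,c)\le\beta\mathcal E$.

Eliminating $\mathcal E$ gives $(1+\beta^{-2})U^\circ\le U_t+\eta/\beta$. Translating both arguments of $D_F$ by $c_{t+1}-c^\circ$ and using (8), we get $U_{t+1}\le e^\eta U^\circ$. Since $T\eta\le1$,

$$U_{t+1}\le e\big[(1+\beta^{-2})^{-(t+1)}U_0+1/\beta\big].$$

This closes the induction and gives $U_T\le1$. Therefore $|c_T-\mu^*|_A\le1+\sqrt{2B}\le3\sqrt B$. By Lemma 4 and Theorem 3, the final run is within $8\delta\le\epsilon/2$ of $\pi$. ∎

### G. Proof of Corollary 8

The number of subproblems is $n^{o(1)}$, so it suffices to solve each one within the stated time. We abort if any of the moderate bounds proved above is violated, which can happen only on the failure event.

*Separable form.* We write (5) and (6) as

$$\min_u\ \sum_if_i(u_i)\quad\text{subject to}\quad \mathsf A^\top u=\mathsf b, \tag{16}$$

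with explicit convex $f_i$, where $\mathsf A$ is $A$ or the stack of $A$ and $-A$.

For (5), use the identity

$$\|A^\top\Delta\|_{H(c)^{-1}}^2=\min\Big\{\sum_i\psi_i^2/d_i:\ A^\top\psi=A^\top\Delta\Big\},$$

and note that $d_i\ge1/(nB)$. The origin is feasible. By (11), feasible points of moderate cost have moderate entries.

For (6), take $\mathsf b=\nabla F(c_t)-\theta/\beta$ and a moderate bound $Y\ge|c^\circ|_A+1$. Put $f_i(u)=u^2/2$ for prior terms and $f_i(u)=\max_{|x|\le Y}(ux-\ell_i(x))$ otherwise. The optimality conditions show that $u_i^\circ=\ell_i'(a_i^\top c^\circ)$ solves (16).

The excess cost of a feasible $u$ is the sum of the Bregman divergences of the $f_i$ from $u_i^\circ$. These are quadratic for prior terms. For logistic terms they grow with slope at least $1$ outside $[0,1]$. So moderate cost again implies moderate entries. A moderate feasible point can be supported on $\mathcal P$, using a spanning forest in family (c).

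If $u$ has excess cost at most $\delta$, then $Q^{-1}\sum_{i\in\mathcal P}u_ia_i$ is within $\sqrt{2\delta}$ of $c^\circ$ in $\|\cdot\|_Q$. This exceeds the accuracy required in step 3.

*Reduction to linear programs.* At a feasible $u$, let $\hat f_i$ interpolate $f_i$ linearly between the points $u_i$ and $u_i\pm2^k\delta^2$, $k\ge0$. Stop at a moderate radius that contains an optimum $u^\circ$. There are $O(L)$ pieces, and $\hat f_i\ge f_i$.

If $|u_i^\circ-u_i|\ge2\delta^2$, some breakpoint lies between $(u_i+u_i^\circ)/2$ and $u_i^\circ$. Monotonicity of secant slopes then gives

$$\hat f_i\Big(\frac{u_i+u_i^\circ}2\Big)\le\frac{f_i(u_i)+f_i(u_i^\circ)}2 .$$

Otherwise the same inequality holds up to a moderate multiple of $\delta^2$, because $f_i$ has a moderate Lipschitz constant on this range. Minimizing $\sum_i\hat f_i$ therefore halves the excess cost, up to such an error. After $O(L)$ rounds the excess is at most $\delta$.

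Each round is a linear program in $O(nL)$ segment variables with $p$ equations. In families (a) and (b) we use Fact D(i) and D(ii), with $W=\delta^{-4}$. Since $Q=I$, the constraint residual can be removed by adjusting the prior coordinates, at negligible cost.

In family (c), we rescale the variables by their row weights before interpolating, and we add a ground vertex. The increment of $u$ is then a circulation, with capacities that are multiples of $\delta^2$. We round the slopes to multiples of $\delta^2$ and use Fact D(iii). Repetition makes the failure probability of these solvers negligible.

*Newton steps.* In family (a), we factor $K$ and solve (4) exactly by fast matrix multiplication. In family (b), step (4) is a weighted least squares problem, solvable in time $\tilde O(np+p^{2.38})$ [32]. In family (c), the matrices $\widehat H$ and $Q$ are symmetric and diagonally dominant, so their systems take time $\tilde O(n)$ [33].

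The last two solvers depend logarithmically on the relative error. By Theorem 3 and Fact B(iv), the iterates have moderate second moments. Relative error $\delta^4$ thus gives absolute error at most $\delta^2$ in $\|\cdot\|_Q$, except with probability $O(\delta)$.

Such an error changes the law of the next candidates by at most $\sum_im_i\sqrt B\delta^2/s\le\delta$ in total variation. Each run can therefore be coupled with an exact run so that their outputs differ by at most $\delta^2$, except with probability $O(t_0\delta)$. The unused margin $\eta/2$ in the accuracy of the estimates absorbs this difference, and the proof of Theorem 7 applies. ∎

## References

[1] T.-J. Chang and S. Shahrampour, "RFN: A random-feature based Newton method for empirical risk minimization in reproducing kernel Hilbert spaces," arXiv:2002.04753.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," NeurIPS, 2007.

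[3] F. Roosta-Khorasani and M. Mahoney, "Sub-sampled Newton methods," *Math. Program.*, 2019.

[4] J. Altschuler and S. Chewi, "Faster high-accuracy log-concave sampling via algorithmic warm starts," *J. ACM*, 2024.

[5] J. Fan, B. Yuan and Y. Chen, "Improved dimension dependence of a proximal algorithm for sampling," COLT, 2023.

[6] W. Mou, Y.-A. Ma, M. Wainwright, P. Bartlett and M. Jordan, "High-order Langevin diffusion yields an accelerated MCMC algorithm," *JMLR*, 2021.

[7] Y. T. Lee, Z. Song and S. Vempala, "Algorithmic theory of ODEs and sampling from well-conditioned logconcave densities," arXiv:1812.06243.

[8] Y. Kook and S. Vempala, "Gaussian cooling and Dikin walks: The interior-point method for logconcave sampling," COLT, 2024.

[9] J. Albert and S. Chib, "Bayesian analysis of binary and polychotomous response data," *JASA*, 1993.

[10] N. Polson, J. Scott and J. Windle, "Bayesian inference for logistic models using Pólya–Gamma latent variables," *JASA*, 2013.

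[11] J. Johndrow, A. Smith, N. Pillai and D. Dunson, "MCMC for imbalanced categorical data," *JASA*, 2019.

[12] F. Ascolani and G. Zanella, "Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression," preprint, 2025.

[13] F. Ascolani, H. Lavenant and G. Zanella, "Entropy contraction of the Gibbs sampler under log-concavity," preprint, 2024.

[14] K. Gao and A. Owen, "Efficient moment calculations for variance components in large unbalanced crossed random effects models," *Electron. J. Stat.*, 2017.

[15] O. Papaspiliopoulos, G. Roberts and G. Zanella, "Scalable inference for crossed random effects models," *Biometrika*, 2020.

[16] O. Papaspiliopoulos, T. Stumpf-Fétizon and G. Zanella, "Scalable Bayesian computation for crossed and nested hierarchical models," *Electron. J. Stat.*, 2023.

[17] F. Schäfer, T. J. Sullivan and H. Owhadi, "Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity," *Multiscale Model. Simul.*, 2021.

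[18] R. Adams, I. Murray and D. MacKay, "Tractable nonparametric Bayesian inference in Poisson processes with Gaussian process intensities," ICML, 2009.

[19] R. Zhang and C. De Sa, "Poisson-minibatching for Gibbs sampling with convergence rate guarantees," NeurIPS, 2019.

[20] G. Papandreou and A. Yuille, "Gaussian sampling by local perturbations," NeurIPS, 2010.

[21] Y. Chen, S. Chewi, A. Salim and A. Wibisono, "Improved analysis for a proximal algorithm for sampling," COLT, 2022.

[22] F. Bach, "Self-concordant analysis for logistic regression," *Electron. J. Stat.*, 2010.

[23] M. Cohen, A. Mądry, D. Tsipras and A. Vladu, "Matrix scaling and balancing via box constrained Newton's method and interior point methods," FOCS, 2017.

[24] H. Lu, R. Freund and Y. Nesterov, "Relatively smooth convex optimization by first-order methods, and applications," *SIAM J. Optim.*, 2018.

[25] S. Adly and H. Attouch, "Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping," *SIAM J. Optim.*, 2020.

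[26] D. Hochbaum and J. G. Shanthikumar, "Convex separable optimization is not much harder than linear optimization," *J. ACM*, 1990.

[27] J. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.

[28] D. Bakry, I. Gentil and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[29] M. Cohen, Y. T. Lee and Z. Song, "Solving linear programs in the current matrix multiplication time," *J. ACM*, 2021.

[30] J. van den Brand, Y. T. Lee, Y. Liu, T. Saranurak, A. Sidford, Z. Song and D. Wang, "Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances," STOC, 2021.

[31] L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, "Maximum flow and minimum-cost flow in almost-linear time," FOCS, 2022.

[32] K. Clarkson and D. Woodruff, "Low-rank approximation and regression in input sparsity time," *J. ACM*, 2017; J. Nelson and H. Nguyen, "OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings," FOCS, 2013.

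[33] D. Spielman and S.-H. Teng, "Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems," *SIAM J. Matrix Anal. Appl.*, 2014.
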